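# Packing Dimension and the Price of Uncertain Smoothness in Kernel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the bias of a kernel estimator is asymptotically proportional to a power of the bandwidth, that power can be estimated and the optimal rate attained. We ask what is lost when the bias is only bounded by such a power. We consider a density at a point, under a pointwise Hölder condition whose degree lies in an arbitrary set $V\subset(0,2]$, and measure the error in probability at each fixed density. Adaptation then has the effect of dividing the sample size $N$ by $\lambda\ln\ln N$ in an explicit error bound, and the infimum of the feasible $\lambda$ is the packing dimension of $V$. A more general formula allows a lower bound on the bias and quantifies how far proportionality can be relaxed. At a prescribed confidence level above one half, adaptation without a penalty is possible if and only if $V$ is countable. This last equivalence also holds for the univariate average density below the root-$N$ threshold.

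***Keywords:*** Nonparametric estimation, kernel based estimator, unknown smoothness, exact constant, packing dimension.

JEL Classification: C14.

## 1. Introduction

Kernel estimators of densities, conditional moments and their averages converge at rates set by the smoothness of the underlying functions. They reach those rates only when the bandwidth is matched to the smoothness, which the researcher rarely knows.

Kotlyarova, Schafgans and Zinde-Walsh (KSZW, 2011) address this by estimating the smoothness; see also KSZW (2016, 2021). Smoothness of degree $v$ bounds the bias at bandwidth $h$ by a multiple of $h^v$. Following Woodroofe (1970), they assume in addition that the bias divided by $h^v$ has a nonzero limit. We call this *stabilization*. Under it they estimate $v$ with error $o_p(1/\ln N)$, which is accurate enough to give a bandwidth of the optimal rate. Their conclusions hold in probability, for a fixed distribution.

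How much of this success is due to stabilization? The classical impossibility results do not say. They concern mean square error, maximized over a class whose least favourable member changes with $N$. In that setting adaptation costs a power of $\ln N$, even between two degrees of smoothness (Lepski, 1990; Brown and Low, 1996; Efromovich and Low, 1996). Lepski and Spokoiny (1997) found exact constants, and Shihab and Habib (2026) give a recent treatment. Fixed-parameter asymptotics can behave quite differently (Brown, Low and Zhao, 1997). So can error in probability: Cai and Low (2005, 2006) study this criterion in Gaussian models and show that rate-optimal adaptation can become possible once the error probability is prescribed.

In this paper we answer the question for a density at a point. Suppose that its pointwise degree of smoothness belongs to a given set $V\subset(0,2]$, on which we place no condition. Without stabilization the error is of order $(\lambda\ln\ln N/N)^{v/(2v+k)}$ in dimension $k$. When the constant is suitably normalized, the infimum of the feasible $\lambda$ equals the packing dimension of $V$. The lower bound applies to every estimator and is realized at a density that does not change with $N$.

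We also determine the value of partial stabilization. Suppose that $V$ contains an interval and that, up to constants, the bias lies between $h^ve^{-\ell(\ln(1/h))}$ and $h^v$, for a monotone function $\ell$ with $\ell(t)/t\downarrow0$. If $\ell$ is bounded there is no penalty. Otherwise $\ln\ln N$ is replaced by $\ln\ell(\ln N)$, with critical constant one.

Iterated logarithms are familiar from worst-case analyses with a continuum of smoothness degrees, both in testing (Spokoiny, 1996; Armstrong, 2015) and in tail index estimation (Carpentier and Kim, 2015). The order $\ln\ln N$ for an interval is therefore to be expected. Lower bounds on the bias are also used for adaptive confidence bands (Giné and Nickl, 2010; Bull, 2012). To our knowledge, the new contributions are the exact constant for an arbitrary $V$, its identification as a dimension, the exact price of relaxing stabilization, and the necessity of countability for adaptation without a penalty.

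Several tools are borrowed. The kernels are those of Sacks and Ylvisaker (1981). The selection rules follow Lepski (1990) and Goldenshluger and Nemirovski (1997). The lower bounds combine a Baire category argument, as in the uniform boundedness principle, with averaged likelihood ratios, as in Spokoiny (1996) and Dümbgen and Spokoiny (2001).

Section 2 gives the assumptions. Section 3 states the exact price of adaptation, and Section 4 applies it to partial stabilization. Section 5 constructs the estimator. Section 6 treats adaptation without a penalty for local and average estimators. The longer proofs are in the Appendix.

## 2. Notation and Classes of Densities

The observations $x_1,\dots,x_N$ are i.i.d. with density $f$ on $R^k$. Until Section 6 the parameter is $\delta_0=f(0)$. Throughout, $n=\ln N$.

A kernel is a bounded, nonnegative, symmetric function that is supported in the unit ball and integrates to one. We write

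$$\hat\delta_N(K,h)=\frac1{Nh^k}\sum_{i=1}^NK(x_i/h),\qquad B(K,h)=E\hat\delta_N(K,h)-\delta_0 .$$

An estimator $\hat\delta_N$ without arguments is any sequence of measurable functions of the sample.

**Assumption 1.** *For given $v\in(0,2]$ and $L>0$, we have $f(0)>0$ and*

$$\limsup_{u\to0}\ \|u\|^{-v}\left|\tfrac12\{f(u)+f(-u)\}-f(0)\right|\le L .$$

A density that is positive at the origin and Hölder smooth of degree $v$ near it satisfies this for some $L$. The assumption implies that, uniformly over kernels as $h\to0$,

$$|B(K,h)|\le(L+o(1))h^v\!\int K(u)\|u\|^vdu,\qquad \operatorname{var}\hat\delta_N(K,h)\le\frac{f(0)+o(1)}{Nh^k}\int K^2 .\tag{1}$$

To express partial stabilization, fix a kernel $K_0$ and a nondecreasing function $\ell:(0,\infty)\to[1,\infty)$ such that $\ell(t)/t$ is nonincreasing and tends to zero.

**Assumption 2.** $\displaystyle\liminf_{h\to0}\ h^{-v}e^{\ell(\ln(1/h))}|B(K_0,h)|>0$.

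Stabilization implies Assumption 2 with $\ell\equiv1$. We also allow $\ell\equiv\infty$, meaning that Assumption 2 is dropped. Let $\mathcal F_\ell(v,L)$ be the resulting class of densities. An estimator may depend on $V$ and $\ell$, but not on $v$ or $L$.

For $v>0$ let $K_v$ be the kernel proportional to $(1-\|u\|^v)_+$. With $\kappa_k$ the volume of the unit ball, put

$$G_v=\int(1-\|u\|^v)_+^2du=\frac{2\kappa_kv^2}{(v+k)(2v+k)},\qquad \mu_v=\frac k{2v+k}.$$

Direct integration gives

$$\int K_v\|u\|^v=\mu_v,\qquad \int K_v^2=\frac{(1-\mu_v)^2}{G_v},\qquad \sup K_v=\frac{1-\mu_v}{G_v}.\tag{2}$$

The error bound with *penalty* $p$ is

$$\psi_N(p)=L^{k/(2v+k)}\left(\frac{2f(0)\,p}{G_vN}\right)^{v/(2v+k)}.\tag{3}$$

A constant $p$ corresponds to the optimal rate for known $v$. A sequence $p_N$ is *attainable* for $(V,\ell)$ if a single estimator satisfies

$$\Pr\nolimits_f\left(|\hat\delta_N-\delta_0|\le\psi_N(p_N)\right)\to1\quad\text{for all }v\in V,\ L>0,\ f\in\mathcal F_\ell(v,L).$$

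No uniformity in $f$ is required.

## 3. The Exact Price of Adaptation

Degrees of smoothness within $1/n$ of each other give rates of the same order. Assumption 2 locates $v$ to within a multiple of $\ell(n)/n$, as Lemma 1 below shows. The price is determined by the number of distinct rates that remain.

For nonempty $W\subset(0,2]$, let $M_N(W)$ be the largest number of points of $W$ that are pairwise at least $1/n$ apart and lie in one interval of length $\ell(n)/n$. For a sequence $p_N$ define

$$\Lambda(V)=\inf\left\{\sup_i\ \limsup_{N\to\infty}\frac{\ln M_N(W_i)}{p_N}\ :\ V\subset\bigcup_{i=1}^\infty W_i\right\}.$$

**Theorem 1.** *Let $V\subset(0,2]$ be nonempty, let $\ell$ be as in Section 2 (possibly infinite), and let $p_N\to\infty$ with $p_N=O(\ln N)$. Then $\lambda p_N$ is attainable for $(V,\ell)$ if $\lambda>\Lambda(V)$, and is not attainable if $0<\lambda<\Lambda(V)$.*

**Proof.** See Appendix. ■

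The theorem makes no assertion at $\lambda=\Lambda(V)$.

The upper box dimension of a bounded set $W$ is $\limsup_{\epsilon\to0}\ln M(W,\epsilon)/\ln(1/\epsilon)$, where $M(W,\epsilon)$ is the largest size of an $\epsilon$-separated subset. The packing dimension $\dim_PV$ equals the infimum, over countable covers of $V$ by bounded sets, of the supremum of their upper box dimensions (Tricot, 1982; Falconer, 2003, Chapter 3).

**Theorem 2.** *Under Assumption 1 alone, for every nonempty $V\subset(0,2]$,*

$$\inf\{\lambda>0:\ \lambda\ln\ln N\text{ is attainable}\}=\dim_PV .$$

**Proof.** With $\ell\equiv\infty$ we have $M_N(W)=M(W,1/n)$. The ratio of successive values of $n$ tends to one. Hence $\limsup\ln M_N(W)/\ln n$ is the upper box dimension of $W$, and Theorem 1 applies with $p_N=\ln n$. ■

The critical value is thus $1$ for an interval and $\ln2/\ln3$ for a middle-thirds Cantor set. Hausdorff dimension would give the wrong answer: the Liouville numbers in $(0,2]$ have Hausdorff dimension zero and packing dimension one.

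The theorem also constrains every individual estimator. The degrees of smoothness at which it attains $\lambda\ln\ln N$ form a set of packing dimension at most $\lambda$. For $\lambda<1$ this set has Lebesgue measure zero.

## 4. Relaxing the Stabilization of the Bias

Let $h_o=N^{-1/(2k+6)}$. A two-bandwidth version of the estimators of Woodroofe (1970) and KSZW (2011) is

$$\hat v=\frac{\ln|\hat\delta_N(K_0,h_o)-\hat\delta_N(K_0,h_o^2)|}{\ln h_o},$$

truncated to $[0,2]$.

**Lemma 1.** *If $\ell$ is finite and $f\in\mathcal F_\ell(v,L)$, there is a constant $C$ such that $\Pr(|\hat v-v|\le C\ell(n)/n)\to1$.*

**Proof.** By (1), both stochastic errors are $O_p(h_o^3)$ and $B(K_0,h_o^2)=O(h_o^{2v})$. For large $N$ and some positive constants,

$$c\,h_o^ve^{-\ell(n)}\le|B(K_0,h_o)|\le C'h_o^v .$$

Since $\ell(n)=o(n)$, the difference of the two estimators is $B(K_0,h_o)(1+o_p(1))$. Take logarithms and use $\ell\ge1$. ■

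**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with finite $\ell$.*

*(a) If $\ell$ is bounded, one estimator has error $O_p(N^{-v/(2v+k)})$ at every $f\in\mathcal F_\ell(v,L)$, for all $v\in(0,2]$ and $L>0$.*

*(b) If $\ell$ is unbounded and $V$ contains a nondegenerate interval, then $\lambda\ln\ell(\ln N)$ is attainable for $\lambda>1$ and is not attainable for $0<\lambda<1$. In particular, no estimator has the property in (a) for all $v\in V$.*

**Proof.** (a) Use $K_0$ with the bandwidth $N^{-1/(2\hat v+k)}$, rounded down to a power of two. By Lemma 1, with probability tending to one this is one of a bounded number of nonrandom bandwidths of optimal order. Apply (1) to each.

(b) Take $p_N=\ln\ell(n)$ in Theorem 1. Every $W$ has $M_N(W)\le\ell(n)+1$. By Baire's theorem, some member $W_i$ of any countable cover of $V$ is dense in an interval. For that member, $M_N(W_i)\ge\ell(n)/3$ for large $N$. Hence $\Lambda(V)=1$. An estimator with the property in (a) would attain every divergent penalty. ■

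Part (a) is the argument of KSZW, which needs only upper and lower bounds of the same order. Part (b) shows that any divergence between the two bounds, of the form in Assumption 2, has a cost. For example, if the bias may fluctuate between $h^v/\ln(1/h)$ and $h^v$, the critical penalty is $\ln\ln\ln N$.

## 5. Adaptive Estimator: Construction

Given $\lambda>\Lambda(V)$, choose $\lambda'\in(\Lambda(V),\lambda)$ and write $p=\lambda'p_N$. There are a cover $\{W_i\}$ of $V$ and a number $\rho_0<1$ such that $\limsup\ln M_N(W_i)/p<\rho_0$ for every $i$.

**5.1. Bandwidths.** Define $w=w(h)$ by $h=N^{-1/(2w+k)}$. Let $\mathcal H_N$ consist of the bandwidths $h=e^{-j/p}$, with $j$ an integer, for which $n^{-1/2}\le w(h)\le3$.

Let $V_N$ be the union of those $W_i$ with $i\le p$ and $\ln M_N(W_i)\le\rho_0p$. Every $v\in V$ belongs to $V_N$ for large $N$.

The candidate set $\hat{\mathcal M}_N$ consists of the $h\in\mathcal H_N$ for which some $v'\in V_N$ satisfies

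$$\left|\ln h+\frac{\ln(N/p)}{2v'+k}\right|\le\ln p\qquad\text{and}\qquad|v'-\hat v|<\frac{p\,\ell(n)}n .\tag{4}$$

The second condition is void when $\ell\equiv\infty$.

**5.2. Capped bias correction.** Let $\hat F=\hat\delta_N(K_0,h_o)$, which is consistent for $f(0)$. For $h\in\mathcal H_N$ and $w=w(h)$ put

$$T(h)=\hat\delta_N(K_w,h),\qquad T^u(h)=\hat\delta_N(K_w,hp^{-1/(2k)}),\qquad\hat\psi(h)=\left(\frac{2\hat Fp}{G_wNh^k}\right)^{1/2}.$$

Let $T^c(h)$ be the point of the interval $T(h)\pm\mu_w\hat\psi(h)$ nearest to $T^u(h)$.

As in KSZW, the difference between two bandwidths estimates the bias. Here the correction is capped. Near the right bandwidth the cap is large enough to remove the leading bias, while at much smaller bandwidths it limits the added noise. This is what produces the exact constant.

**5.3. Selection.** Let $J(h)$ be the closed interval $T^c(h)\pm\hat\psi(h)$. Intersect these intervals over $h\in\hat{\mathcal M}_N$, in increasing order of $h$, for as long as the intersection is nonempty. The estimator $\hat\delta_N$ is the midpoint of the last nonempty intersection, or zero if there are no candidates.

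## 6. Adaptation Without a Penalty: Local and Average Estimators

We now include the average estimators of KSZW. Consider any scalar estimator $\hat\delta_N(K,h)$ such that, for each distribution in the model, there is $v\in V$ with

$$|B(K,h)|\le Ch^v,\qquad\operatorname{var}\hat\delta_N(K,h)\le\Sigma_1N^{-\omega}h^{-d}+\Sigma_2N^{-1}\tag{5}$$

for all $N\ge2$ and all small $h$. The exponents $\omega,d>0$ are known, and the constants may depend on the distribution. The optimal bandwidth rate is $N^{-\eta(v)}$ with $\eta(v)=\omega/(2v+d)$. The corresponding error is $r_N(v)=N^{-v\eta(v)}$.

We prove converses in two models.

I. *Density at a point*, under Assumption 1 alone. Here $\omega=1$, $d=k$, and we may take $\Sigma_1=2f(0)\int K^2$.

II. *Average density*, $\delta_0=\int f^2$, with $k=1$ and $V\subset(0,1/2)$. The density is bounded and satisfies $\sup_{u\ne0}|u|^{-v}\|f(\cdot+u)-f\|_2^2<\infty$. The estimator $\{N(N-1)h\}^{-1}\sum_{i\ne j}K((x_i-x_j)/h)$ has bias $-\frac12\int K(u)\|f(\cdot+hu)-f\|_2^2du$. The variance formula for U-statistics gives (5) with $\omega=2$, $d=1$ and $\Sigma_1=4\delta_0\int K^2$.

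In both models $\Sigma_1$ is a known multiple of $\delta_0$ and can be estimated consistently.

**Theorem 4.** *(a) Suppose that (5) holds, that $\Sigma_1>0$ has a consistent estimator, and that $v\eta(v)<1/2$ on $V$. If $V$ is countable, then for each $\alpha\in(0,1)$ there is an estimator such that, at every distribution in the model and for some $C$ depending on it,*

$$\liminf_{N\to\infty}\Pr\left(|\hat\delta_N-\delta_0|\le Cr_N(v)\right)\ge1-\alpha .\tag{6}$$

*(b) In models I and II, if such an estimator exists for some $\alpha<1/2$, then $V$ is countable.*

*(c) In model I, if $V$ has at least two points, no estimator satisfies $\hat\delta_N-\delta_0=O_p(r_N(v))$ throughout the model.*

**Proof.** See Appendix. ■

Part (a) is a version of the idea of Cai and Low (2006). It does not conflict with (c), because the estimator in (a) depends on $\alpha$.

Table 1: Critical penalties for a density at a point.

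| Lower bound on the bias | Set $V$ | Penalty |
|---|---|---|
| none | countable | none at a prescribed confidence level |
| none | $\dim_PV>0$ | $(\dim_PV)\ln\ln N$ |
| $\ell$ finite and unbounded | contains an interval | $\ln\ell(\ln N)$ |
| $\ell$ bounded | arbitrary | none |

## 7. Conclusions

Error in probability at a fixed density is a lenient criterion, but it does not by itself make adaptation free. For a density at a point, the $O_p$ conclusion available under stabilization fails without it as soon as two degrees of smoothness are possible. Prescribing the confidence level restores the optimal rate for countable sets only. In general, the critical multiple of $\ln\ln N$ is the packing dimension of the set.

The exact constants are for the pointwise classes of Assumption 1 with $v\le2$. When $V\subset(0,1]$, the densities in the lower bounds are Hölder continuous near the origin with constant $L$, so the results hold unchanged for ordinary local Hölder classes. We have not determined the constants for ordinary Hölder classes with $v>1$, or for average estimators.

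## 8. Appendix

**Proof of Theorem 1: attainability.**

Fix $v\in V$ and $f\in\mathcal F_\ell(v,L)$. We show that the estimator of Section 5 has error at most $(1+o_p(1))\psi_N(p)$. This suffices because $\psi_N(\lambda p_N)/\psi_N(p)$ is a constant greater than one.

Let $\psi(h)$ be $\hat\psi(h)$ with $f(0)$ in place of $\hat F$. The ratio $\hat\psi(h)/\psi(h)$ does not depend on $h$ and tends to one in probability. Let $h_N$ be the element of $\mathcal H_N$ nearest to $\{2f(0)p/(L^2G_vN)\}^{1/(2v+k)}$. Then $w(h_N)\to v$ and

$$Lh_N^v\sim\psi(h_N)\sim\psi_N(p).\tag{A.1}$$

*The number of candidates.* Define a nonrandom set $\mathcal M_N$ by replacing the second condition in (4) with $|v'-v|<2p\ell(n)/n$. With probability tending to one, $h_N\in\hat{\mathcal M}_N\subset\mathcal M_N$; for finite $\ell$ this uses Lemma 1.

For each $W_i$ included in $V_N$, the admissible $v'$ are covered by $(4p+1)e^{\rho_0p}$ intervals of radius $1/n$. On each such interval $\ln(N/p)/(2v'+k)$ varies by at most $4$, so the interval contributes at most $p(2\ln p+4)+1$ bandwidths. There are at most $p$ indices $i$. Therefore

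$$\ln|\mathcal M_N|\le(\rho_0+o(1))p .\tag{A.2}$$

*Stochastic errors.* Put $\tau(h)=(1-\mu_w)\psi(h)$. By (2),

$$\tau(h)^2=\frac{2pf(0)}{Nh^k}\int K_w^2 .$$

By (1), the variance of $T(h)$ is at most $(1+o(1))\tau(h)^2/(2p)$. Its summands lie in $[0,b]$, where (2) gives $b\,\tau(h)=\tau(h)^2\psi(h)/(2pf(0))$.

On $\mathcal H_N$ we have $G_w\ge c/n$ and $Nh^k\ge e^{c\sqrt n}$, so $\max_{\mathcal H_N}\psi(h)\to0$. For $T^u(h)$, the variance bound and $b$ are both multiplied by $\sqrt p$. Bernstein's inequality now gives, for fixed $\rho\in(0,1)$ and uniformly on $\mathcal H_N$,

$$\begin{aligned}\Pr(|T(h)-ET(h)|>\rho\tau(h))&\le2e^{-(1-o(1))\rho^2p},\\ \Pr(|T^u(h)-ET^u(h)|>\rho\tau(h))&\le2e^{-(1-o(1))\rho^2\sqrt p}.\end{aligned}\tag{A.3}$$

*Bandwidths with $h_N/p\le h\le h_N$.* There are at most $p\ln p+1$ of these in $\mathcal H_N$. By (A.3), the stochastic errors of $T(h)$ and $T^u(h)$ are $o_p(\psi(h))$ uniformly over them.

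Also $w(h)\to v$ uniformly, and $Lh^v\le(1+o(1))\psi(h)$ by (A.1). By (1) and (2), the absolute bias of $T(h)$ is at most $(\mu_w+o(1))\psi(h)$, and that of $T^u(h)$ is $o(\psi(h))$. Thus $\delta_0$ is within $o_p(\psi(h))$ both of $T^u(h)$ and of the interval $T(h)\pm\mu_w\hat\psi(h)$. Projection onto an interval does not increase distances, so uniformly in this range

$$T^c(h)-\delta_0=o_p(\psi(h)).\tag{A.4}$$

*Bandwidths $h\in\mathcal M_N$ with $h<h_N/p$.* Since $\int K_w^2\ge1/\kappa_k$, we have $\tau(h)\ge c\psi_N(p)$. The absolute bias of $T(h)$ is at most $2L(h_N/p)^v=o(\tau(h))$.

Take $\rho$ with $\rho_0<\rho^2<1$. By (A.2) and (A.3), with probability tending to one all these bandwidths satisfy $|T(h)-\delta_0|\le(1-\mu_w)\hat\psi(h)$. The cap then gives $|T^c(h)-\delta_0|\le\hat\psi(h)$.

Combining the two ranges, with probability tending to one $\delta_0\in J(h)$ for every candidate $h\le h_N$. On this event $\hat\delta_N\in J(h_N)$. The claim follows from (A.1) and (A.4). ■

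**A lower bound at fixed densities.**

Let $D$ be the ball of radius $1/2$ about the origin, and fix $L=1/(2\operatorname{vol}D)$. Let $\mathcal P_v$ be the set of continuous functions $g$ on $[0,1/2]$ with

$$r^ve^{-\ell(\ln(1/r))}\le g(r)\le r^v\qquad(0<r\le1/2).$$

If $v\le1$, require also $|g(r)-g(r')|\le|r-r'|^v$. The set $\mathcal P_v$ is convex, contains $r^v$, and is complete in the supremum norm.

For $g\in\mathcal P_v$ let $f_g(u)=c_g-Lg(\|u\|)$ on $D$ and zero elsewhere, where $c_g$ makes the integral one. Then $L\le f_g\le3L$ on $D$, and Assumption 1 holds. For finite $\ell$ and large $t$ we have $\ell(t+s)\le\ell(t)+s$ for all $s\ge0$. Hence, for small $h$,

$$|B(K_0,h)|\ge Lh^ve^{-\ell(\ln(1/h))}\int K_0\|u\|^{v+1}.$$

So $f_g\in\mathcal F_\ell(v,L)$.

**Lemma 2.** *For each integer $m\ge1$ let $1\le p_{N,m}=O(\ln N)$. Suppose that an estimator has the following property: for every $v\in V$ and $g\in\mathcal P_v$ there is $m$ such that*

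$$\Pr\nolimits_{f_g}\left(|\hat\delta_N-f_g(0)|\le\psi_N(p_{N,m})\right)\ge\tfrac12+\tfrac1m\quad\text{for all }N\ge m .\tag{A.5}$$

*Then $V$ is a countable union of sets $W$, each having an $m$ for which $M_N(W)=O(e^{\lambda p_{N,m}})$ for every $\lambda>1$.*

**Proof.** *Step 1: the decomposition.* For fixed $v$ and $m$, the set of $g\in\mathcal P_v$ satisfying (A.5) is closed. Indeed, uniform convergence of $g$ gives convergence of the sample law in total variation, together with convergence of the endpoints of the closed interval in (A.5).

By Baire's theorem, for each $v\in V$ there are $m$, $g_v\in\mathcal P_v$ and $\epsilon\in\{1/2,1/3,\dots\}$, with $\epsilon\le v$, such that (A.5) holds for all $g\in\mathcal P_v$ within $3\epsilon$ of $g_v$.

Since $C[0,1/2]$ is separable, $V$ splits into countably many sets $W$ with these properties:

- $m$ and $\epsilon$ are constant on $W$;
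- $\|g_v-g_{v'}\|_\infty\le\epsilon$ for $v,v'\in W$;
- $W\subset[\epsilon,1]$ or $W\subset(1,2]$.

Fix such a $W$ and $\lambda>1$, and write $p=p_{N,m}$. Suppose, for a contradiction, that along a subsequence

$$A=(M_N(W)e^{-\lambda p})^{1/3}\to\infty .$$

All limits below are along this subsequence, and all bounds are uniform in the index $j$.

*Step 2: the alternatives.* Take $M_N(W)$ points as in the definition of $M_N$. If $\ell$ is finite, divide their interval into $1/\epsilon$ equal parts and keep the fullest part. Then keep every $\lceil Ap\rceil$-th point. This gives $v_0>v_1>\dots>v_S$ in $W$ with

$$v_{j-1}-v_j\ge\frac{Ap}n,\qquad v_0-v_S\le\frac{\epsilon\ell(n)}n,\qquad S\ge\frac{cA^2e^{\lambda p}}p .\tag{A.6}$$

Choose $s\in(0,1)$ with $(1+s)^2<\lambda$. Then choose $\theta\in(1/2,1)$ with $\theta(1+s)^{\epsilon/(2\epsilon+k)}>1$. Put $q=(1+s)p$ and

$$g_0=(1-\epsilon)g_{v_0}+\epsilon r^{v_0},\qquad h(v)=\left(\frac{2f_{g_0}(0)q}{L^2G_vN}\right)^{1/(2v+k)},\qquad h_j=h(v_j).$$

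For $j\ge1$ let $g_j=g_0+\theta\min(r,h_j)^{v_j}$.

For large $N$ and $v\in[\epsilon,2]$ we have $cn\le\ln(1/h(v))\le n$. On that range the derivative of $\ln h(v)$ is at least $cn$, and that of $v\ln h(v)$ is at most $-cn$. Hence, for $0\le i<j\le S$,

$$h_j/h_i\le e^{-cAp},\qquad h_i^{v_i}/h_j^{v_j}\le e^{-cAp}.\tag{A.7}$$

By convexity $g_0\in\mathcal P_{v_0}$. We check that $g_j\in\mathcal P_{v_j}$ for large $N$. First,

$$r^{v_0}+\theta\min(r,h_j)^{v_j}\le r^{v_j}\qquad(0\le r\le1/2).\tag{A.8}$$

For $r\le h_j$ this follows from $r^{v_0-v_j}\le e^{-cAp}\le1-\theta$. The function $r^{v_j}-r^{v_0}$ is unimodal, so its minimum on $[h_j,1/2]$ is at an endpoint. At $1/2$ it is at least $c/n$, which exceeds $h_j^{v_j}$. This proves (A.8), and with it the upper bound on $g_j$. When $W\subset[\epsilon,1]$, the function $\min(r,h_j)^{v_j}$ is nondecreasing and subadditive, so (A.8) applied at $|r-r'|$ also gives the Hölder condition.

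The lower bound on $g_j$ is immediate if $\ell\equiv\infty$. Otherwise it holds for $r\le h_j$ because $\theta>e^{-1}$. For $r>h_j$ put $t=\ln(1/r)\le n$. Then $(v_0-v_j)t\le\epsilon t\ell(n)/n\le\epsilon\ell(t)$, and

$$g_0(r)\ge r^{v_0}\{(1-\epsilon)e^{-\ell(t)}+\epsilon\}\ge r^{v_0}e^{-(1-\epsilon)\ell(t)}\ge r^{v_j}e^{-\ell(t)} .$$

Finally, $\|g_j-g_{v_j}\|_\infty\le3\epsilon$ for large $N$. So (A.5) holds for each $f_j=f_{g_j}$ with smoothness $v_j$, $0\le j\le S$.

*Step 3: separation.* On $D$, for $j\ge1$,

$$f_j-f_0=\varphi_j-\bar\varphi_j,\qquad\varphi_j(u)=\theta L(h_j^{v_j}-\|u\|^{v_j})_+,$$

where $\bar\varphi_j=O(h_j^{v_j+k})$ is the mean of $\varphi_j$ over $D$. Thus $f_j(0)-f_0(0)=(\theta+o(1))Lh_j^{v_j}$.

The radius in (A.5) at $f_j$ is $(1+o(1))(1+s)^{-v_j/(2v_j+k)}Lh_j^{v_j}$. At $f_0$ it is $o(h_j^{v_j})$, by (A.7). By the choice of $\theta$, the two intervals are disjoint for large $N$. Let $P_j$ be the sample law under $f_j$, and let $\mathcal E$ be the event in (A.5) for $f_0$. Then

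$$P_0(\mathcal E)\ge\tfrac12+\tfrac1m,\qquad P_j(\mathcal E)\le\tfrac12-\tfrac1m\quad(1\le j\le S).\tag{A.9}$$

*Step 4: likelihood ratios.* Let $e_j=(f_j-f_0)/f_0$ on $D$, and let $Z_j=dP_j/dP_0$. We have

$$\sup|e_j|\to0,\qquad\int e_jf_0=0,\qquad N\int e_j^2f_0=(2\theta^2+o(1))q .$$

A second-order expansion of $(1+e_j)^{1+s}$ gives $E_0Z_j^{1+s}\le e^{s(1+s)q}$ for large $N$. With $R=Ae^{(1+s)q}$ it follows that

$$E_0Z_j1\{Z_j>R\}\le A^{-s}\to0 .$$

For $1\le i<j$, the definition of $h(v)$ and (A.7) give

$$N\left|\int e_ie_jf_0\right|\le CNh_i^{v_i}h_j^{v_j+k}\le C'q(h_j/h_i)^{k/2}\to0 .$$

Hence $E_0Z_iZ_j=(1+\int e_ie_jf_0)^N\to1$.

Put $Y=S^{-1}\sum_{j=1}^SZ_j1\{Z_j\le R\}$. Then $E_0Y\to1$ and $E_0Y^2\le R/S+1+o(1)$. By (A.6),

$$R/S\le CA^{-1}p\,e^{\{(1+s)^2-\lambda\}p}\to0 .$$

Therefore $E_0(Y-1)^2\to0$, and

$$\frac1S\sum_{j=1}^SP_j(\mathcal E)\ge E_0Y1_{\mathcal E}=P_0(\mathcal E)+o(1).$$

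This contradicts (A.9). ■

**Proof of Theorem 1: non-attainability.**

If $\lambda p_N$ is attainable, Lemma 2 applies with $p_{N,m}=\max(1,\lambda p_N)$. Every set $W$ in the resulting cover has $\limsup\ln M_N(W)/p_N\le\lambda$. Hence $\Lambda(V)\le\lambda$. ■

**Proof of Theorem 4.**

*Part (a).* Enumerate $V=\{v_1,v_2,\dots\}$. For $i\le N$ put

$$T_i=\hat\delta_N(K,N^{-\eta(v_i)}),\qquad z_i=4i(\hat\Sigma_1/\alpha)^{1/2}r_N(v_i),$$

where $\hat\Sigma_1\ge0$ is consistent. Accept $j\le N$ if $|T_j-T_i|\le z_i$ for all $i\le N$ with $v_i<v_j$. Report the accepted $T_j$ with the largest $v_j$.

Let the true degree be $v=v_j$. Uniformly over $v_i\le v$, the bias of $T_i$ is $O(r_N(v))$ and its variance is at most $(\Sigma_1+o(1))r_N(v_i)^2$. Since $\sum_i(2i)^{-2}<1/2$, Chebyshev's inequality shows that, for large $N$, with probability at least $1-\alpha/2$,

$$|T_i-ET_i|\le2i(\Sigma_1/\alpha)^{1/2}r_N(v_i)\quad\text{whenever }v_i<v .$$

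Next,

$$\inf_{i:\,v_i<v}\ i\,r_N(v_i)/r_N(v)\to\infty,$$

because the $i$-th term is at least $i$ and diverges for each fixed $i$. The biases, and the error $T_j-\delta_0=O_p(r_N(v))$, are therefore negligible against all these $z_i$.

So $j$ is accepted with probability at least $1-\alpha/2-o(1)$. When it is accepted, the reported value is within $z_j=O_p(r_N(v))$ of $T_j$. This gives (6).

*Part (b), model I.* Lemma 2 applies with $\ell\equiv\infty$ and $p_{N,m}=m$. Each $W$ has $M(W,1/n)=O(1)$ and is therefore finite.

*Part (b), model II.* We use perturbations with random signs, as in Bickel and Ritov (1988). Let $\chi_{ji}$, for $j\ge0$ and $1\le i\le2^j$, be the Haar functions on $[0,1]$, with values $\pm1$ on supports of length $2^{-j}$. Put $b_j(v)=\frac12(1-2^{-v/2})2^{-jv/2}$, and consider

$$f_c=1_{[0,1]}+\sum_{j,i}c_{ji}\chi_{ji},\qquad|c_{ji}|\le b_j(v).$$

These densities lie between $1/2$ and $3/2$ on $[0,1]$. Under translation by $u$, level $j$ changes by at most $Cb_j(v)\min\{1,(2^j|u|)^{1/2}\}$ in $L^2$. Summing gives $\|f_c(\cdot+u)-f_c\|_2=O(|u|^{v/2})$, so $f_c$ is in the model.

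The coefficient arrays form a compact product space, on which $f_c$ is continuous in the supremum norm. As in Step 1, Baire's theorem gives for each $v\in V$ integers $m\ge1/v$ and $j_0$, and rational values of the coefficients with $j<j_0$, such that

$$\Pr\nolimits_{f_c}\left(\left|\hat\delta_N-\textstyle\int f_c^2\right|\le mr_N(v)\right)\ge\tfrac12+\tfrac1m\quad(N\ge m)\tag{A.10}$$

for all admissible values of the remaining coefficients. There are countably many such choices. It suffices to show that each is shared by finitely many $v$.

Let $v_0>\dots>v_S$ share one choice, and let $f_0$ have its remaining coefficients equal to zero. For $1\le s\le S$, let $j_s$ be the largest $j$ with $b_j(v_s)^2\ge3mr_N(v_s)$, and write $\beta_s=b_{j_s}(v_s)$. For large $N$ these levels are distinct and exceed $j_0$. Maximality of $j_s$ gives $N^2\beta_s^42^{-j_s}\le C_m$, where $C_m$ depends only on $m$.

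Let $P_s$ be the mixture obtained by giving level $j_s$ independent, equiprobable coefficients $\pm\beta_s$. Every density in the mixture has $\int f^2=\int f_0^2+\beta_s^2$. Thus (A.9) holds, with $\mathcal E$ the event in (A.10) for $f_0$ and $v_0$.

Put $Z_s=dP_s/dP_0$. Since $f_0$ is constant on the support of each Haar function of level at least $j_0$, these functions are orthogonal with weight $1/f_0$. Hence $E_0Z_sZ_{s'}=1$ for $s\ne s'$. With independent signs $\sigma_i$ and $a_i=\beta_s^2\int\chi_{j_si}^2/f_0\le2\beta_s^22^{-j_s}$,

$$E_0Z_s^2=E\Big(1+\sum_i\sigma_ia_i\Big)^N\le\exp\Big(\tfrac12N^2\sum_ia_i^2\Big)\le e^{2C_m}.$$

The average of the $Z_s$ therefore has mean one and variance at most $e^{2C_m}/S$. By (A.9), $2/m\le(e^{2C_m}/S)^{1/2}$, which bounds $S$.

*Part (c).* Suppose that the property holds for two values $v<v'$. Step 1, with $\ell\equiv\infty$ and $p_{N,m}=m$, supplies $m$, $\epsilon$ and $g_v$. Put

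$$g_0=(1-\epsilon)(g_v-\epsilon)_+,\qquad g_1=g_0+\epsilon\min(r,h)^v,\qquad h=aN^{-1/(2v+k)} .$$

Both functions belong to $\mathcal P_v$ and lie within $3\epsilon$ of $g_v$. The corresponding densities satisfy $f_1(0)-f_0(0)\sim\epsilon Lh^v$. Choose the constant $a$ so large that this difference exceeds three times the radius in (A.5). Then the event

$$\mathcal E=\{|\hat\delta_N-f_0(0)|>\epsilon Lh^v/2\}$$

has $P_1(\mathcal E)\ge1/2$ for large $N$.

The fixed density $f_0$ is constant near the origin, so it satisfies Assumption 1 with $v'$. Hence $P_0(\mathcal E)\to0$. But $N\int(f_1-f_0)^2/f_0=O(1)$, so the Cauchy–Schwarz inequality gives $P_1(\mathcal E)^2=O(P_0(\mathcal E))$. This is a contradiction. ■
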